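# Sparse Signal Recovery Using mOLS from O(K) Measurements in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Basis pursuit needs on the order of $K\ln(n/K)$ measurements to recover all $K$-sparse vectors of length $n$, whatever the sensing matrix. The known uniform guarantees for greedy algorithms need as many. We show that multiple orthogonal least squares (mOLS) is not subject to this bound. For every $K$ and $n$ there is a highly correlated dictionary with $13K$ rows on which unmodified mOLS, selecting two indices at a time, recovers every real $K$-sparse vector within $6K$ iterations. Such a dictionary can be drawn from any nondegenerate analytic family of atoms. We also show that no dictionary gives this property to gOMP, or to gOMP assisted mOLS (m²OLS) unless it preselects a fixed fraction of the columns. Thus the advantage of least squares selection over correlation selection is unbounded. A different preselection rule preserves that advantage.

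**Index Terms**—Compressive sensing, mOLS, gOMP, correlated dictionaries, rule of signs

## I. INTRODUCTION

Consider the recovery of a $K$-sparse vector $x\in\mathbb R^n$ from

$$y=\Phi x,\qquad \Phi\in\mathbb R^{m\times n}.$$

We ask for uniform recovery: one matrix must serve for all supports and all real amplitudes. For $n\ge 2K$ this requires $m\ge 2K$. That number is attained by algebraic decoders built for particular matrices, such as Prony's method [2, Ch. 2], [3].

General purpose decoders appear to need more. If basis pursuit recovers every $K$-sparse vector, then $m$ is at least of order $K\ln(n/K)$, even in exact arithmetic [4]. The logarithm can be removed for nonnegative signals [5], but not for signed ones. The restricted isometry property (RIP) forces the same bound [2, Ch. 10].

### A. Greedy approaches

Generalized orthogonal matching pursuit (gOMP) [6] adds the $L$ columns most correlated with the residual. The mOLS algorithm [7] adds the $L$ columns that individually reduce the residual most. Mukhopadhyay, Satpathi and Chakraborty [1] combined the two rules in m²OLS, shown in Table I. It reduces to gOMP for $N=L$ and to mOLS for $N=n$. With $L=1$ these are OMP and OLS.

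**TABLE I: m²OLS ALGORITHM**

| Step | Operation |
|---|---|
| Input | $y$, $\Phi$, and integers $L\le N$ |
| Initialize | $S=\emptyset$, $r=y$ |
| Preselect | Take the $N$ indices $j\notin S$ with largest $\lvert\langle\phi_j,r\rangle\rvert$ |
| Identify | Among them, select the $L$ with smallest $\lVert P^\perp_{S\cup\{j\}}y\rVert_2$ |
| Update | Add them to $S$, set $r=P_S^\perp y$, and repeat while $r\ne0$ |
| Output | The least squares estimate supported on $S$ |

Ties are broken arbitrarily. If too few indices remain at a step, all of them are taken.

Uniform guarantees for this family rest mainly on RIP [1], [6]–[10], which excludes strongly correlated columns. Yet in experiments, least squares selection gains most on correlated dictionaries [1], [11], [12]. Soussen et al. [11] compare the recovery conditions of OMP and OLS at intermediate iterations and find that neither is uniformly better. The authors of [1] close by asking why mOLS outperforms gOMP on correlated dictionaries, and how m²OLS should be refined accordingly.

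### B. Contributions of this paper

- For each $L\ge2$ we construct dictionaries with $(6L+1)K$ rows and arbitrarily many columns on which mOLS recovers every $K$-sparse vector (Theorem 4.1). For fixed $L$ this is optimal up to a constant. To our knowledge it is the first uniform guarantee for this family of algorithms in which $m$ does not depend on $n$.
- If m²OLS recovers all 2-sparse vectors on any dictionary with unit columns, then $n\le Nm+L(6m+1)^m$ (Theorem 6.1). So neither gOMP nor m²OLS with a short preselection list can match mOLS.
- For Vandermonde dictionaries we give a preselection rule, based on binary search, that retains the guarantee for every $N\ge L$ (Corollary 6.2).

These results determine what the selection rules can do in exact arithmetic. Our dictionaries are extremely ill conditioned and are not proposed as practical sensing matrices.

The proof uses two classical ideas: Newton polygons and the sign counting behind Descartes' rule [13]. Rapidly spaced points on a curve are a familiar device in discrete geometry [14].

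## II. PRELIMINARIES

### A. Notation

- $\phi_j$ is the $j$th column of $\Phi$, and $T$ is the support of $x$, with $|T|\le K$. Indices in $T$ are *true* and the others are *false*.
- $P_S^\perp$ projects onto the orthogonal complement of the columns indexed by $S$.
- For a real sequence $h=(h_0,h_1,\dots)$, $V(h)$ is its number of sign changes, zeros being ignored. Its *tail* is $(h_1,h_2,\dots)$.
- $\Delta h=(h_0,h_1-h_0,h_2-h_1,\dots)$, and $\mathbf 1=(1,1,\dots)$.

### B. Lemmas

The next two facts are elementary. Their proofs, and the other postponed proofs, are in Appendix A.

**Lemma 2.1** (discrete Rolle theorem). We have $V(\Delta h)\ge V(h)$. If $h$ is nonzero and finitely supported, then $V(\Delta h)\ge V(h)+1$.

**Lemma 2.2.** Let $M_p=\sum_{i=1}^k c_iu_i^p$, where $1\le k\le K$, the $c_i$ are nonzero, and the $u_i$ are distinct points of $(0,u]$ with $u\le1$. Then $\Gamma=\max_{0\le p<K}|M_p|$ is positive, and $|M_p|\le u\,2^{Kp}\,\Gamma$ for $p\ge K$.

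## III. PROPOSED DICTIONARY

Call a curve $\varphi(t)=\sum_{p\ge0}a_pt^p$ in $\mathbb R^m$ *nondegenerate* if the series converges near $0$ and $a_0,\dots,a_{m-1}$ are linearly independent. Examples are

- the monomials $(1,t,\dots,t^{m-1})$;
- the exponentials $(e^{-u_kt})_{k\le m}$, with distinct $u_k$;
- the sampled Gaussian pulse $(e^{-(u_k-t)^2})_{k\le m}$, with distinct $u_k$.

For $0<q<1$, call the *nodes* $0<t_1<\dots<t_n$ *$q$-graded* if

$$t_j\le q\,t_{j+1}\quad(j<n),\qquad t_n^2\le q\,t_1. \tag{1}$$

This implies $t_n\le q$. For every $n$, the nodes $t_j=q^{2n+1-j}$ qualify. Our dictionary is

$$\phi_j=\varphi(t_j),\qquad j=1,\dots,n. \tag{2}$$

Normalizing these columns does not affect the selections of mOLS.

For a selected set $S$ define

$$\pi_S(t)=\prod_{l\in S}(t-t_l),\qquad c_i=x_i\,\pi_S(t_i),\qquad \mu_p=\sum_{i\in T}c_it_i^p .$$

The nodes $t_i$ with $i\in T\setminus S$ are *active*. They are exactly those with $c_i\ne0$.

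**Lemma 3.1.** There are $q_1,C>0$, depending only on $\varphi$, such that the following holds for $q\le q_1$. Any $m$ or fewer columns of (2) are linearly independent. If $|S|\le m-2$, then

$$P_S^\perp\phi_j=\pi_S(t_j)\,\psi(t_j),\qquad \psi(t)=\sum_{p\ge0}b_pt^p,$$

where $\|b_p\|_2\le C^{p+1}$ and the smallest singular value of $[\,b_0\ b_1\,]$ is at least $1/C$.

In particular the residual is $r=\sum_p\mu_pb_p$. The least squares rule ignores the factors $\pi_S(t_j)$, whereas the correlation rule does not. We will see that mOLS, apart from degenerate cases, selects the nodes nearest to the centroid $s=\mu_1/\mu_0$.

If one weight $c_i$ dominates both $\mu_0$ and $\mu_1$, then $s$ is close to a true node. Cancellation among signed weights, however, can put $s$ anywhere. To control this we construct a count of sign changes that is always less than $K$ and that increases whenever an iteration makes no other progress.

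## IV. SIGNAL RECOVERY USING mOLS ALGORITHM WITHOUT NOISE

Fix $K$, $L$ and $\varphi$. We study a sequence of runs of bounded length in which $q\to0$. The dimension $n$, the nodes and the signal may vary arbitrarily along the sequence.

All limits are taken along a fixed nonprincipal ultrafilter. Thus every real sequence has a limit in $[-\infty,\infty]$. Data with finitely many possible values, such as signs or the relative order of the true and selected nodes, may be treated as constant.

Write $u\ll v$ if $\lim|u/v|=0$, and $u\lesssim v$ if this limit is finite. Write $u\asymp v$ if $u\lesssim v\lesssim u$, and $u\sim v$ if $\lim u/v=1$.

A *scale* is a class of positive sequences under $\asymp$. Scales are totally ordered by $\ll$, and "above" and "below" refer to this strict order. By (1), distinct nodes have distinct scales. A scale containing a true node, a selected node or $t_n$ is represented by that node.

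**1) Profiles:** Fix $S$ with $T\not\subseteq S$. A scale $\theta$ is *occupied* if some active node satisfies $t_i\lesssim\theta$. For such a scale put

$$M_p(\theta)=\sum_{t_i\lesssim\theta}c_i\Big(\frac{t_i}{\theta}\Big)^p,\qquad \Gamma(\theta)=\max_{p<K}|M_p(\theta)|,\qquad h_p(\theta)=\lim\frac{M_p(\theta)}{\Gamma(\theta)} .$$

By Lemma 2.2, $h(\theta)$ is a nonzero real sequence, which we call the *profile* at $\theta$. Its signs do not depend on the representative of $\theta$. The same lemma shows that any other positive normalization giving a finite nonzero limit sequence gives a positive multiple of $h(\theta)$.

Let $d(\theta)$ be the position of the first nonzero entry of $h(\theta)$. At unoccupied scales set $h(\theta)=0$ and $d(\theta)=0$.

Define the *lower profile* $h^-(\theta)$ in the same way, using only the nodes $t_i\ll\theta$. By Lemma 2.2 it vanishes from position $K$ on. If $\theta$ is not an active node, then $h(\theta)=h^-(\theta)$. At an active node,

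$$h(t_i)=\alpha\,h^-(t_i)+\gamma\,\mathbf 1,\qquad \alpha\ge0,\quad \gamma=\lim c_i/\Gamma(t_i). \tag{3}$$

To see this, normalize by the larger of $|c_i|$ and the normalizer of the lower profile. The two terms cannot cancel completely, because only the first is finitely supported.

Each active node has one of three *types*:

- *hidden*, if its profile is eventually zero, that is, $\gamma=0$;
- *exposed*, if its profile is constant, that is, $\alpha h^-=0$;
- *tied*, otherwise.

The lowest active node is exposed. A tied node is *fragile* if its lower profile is supported at position $0$. Finally, let

$$\Psi=\sum_{\theta\lesssim t_n}V(h(\theta)).$$

**Lemma 4.1.**

(a) The sum has finitely many nonzero terms, and $0\le\Psi\le K-1$.

(b) Suppose $d(\theta)=0$. The lowest tied node above $\theta$, if there is one, is fragile. Every scale above $\theta$ and below that node has $d=0$ and a profile without sign changes. If there is no such node, this holds at every scale above $\theta$.

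(c) Suppose $\theta\lesssim\theta'$ are occupied, all active nodes in $(\theta,\theta']$ are hidden, and no profile in $(\theta,\theta']$ has a sign change. Then the first nonzero entries of $h(\theta)$ and $h(\theta')$ have the same sign.

*Proof:* See Appendix A. ∎

**2) The identification step:** The algorithm enters the analysis only through the next lemma. Its hypothesis $d(t_n)=0$ implies $\mu_0\neq0$.

**Lemma 4.2.** Suppose that $|S|\le m-2$ and $d(t_n)=0$ at the start of an iteration, and put $s=\mu_1/\mu_0$. If the iteration selects the node $\tau$ and leaves a node $t$ outside $S$ unselected, then

$$(\tau-t)\big(\tau+t-2s+o(t_1)\big)\le0. \tag{4}$$

*Proof:* See Appendix A. ∎

**3) Inserting one node:** We insert the nodes chosen in an iteration into $S$ one at a time. Primes denote quantities after an insertion. The next lemma holds however the node was chosen.

**Lemma 4.3.** Insert a node $\tau$, and suppose that some node remains active.

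(a) The type of a node that remains active can only advance in the order hidden, tied, exposed. Every fragile node above $\tau$ becomes exposed.

(b) Let $e$ be the number of tied nodes that become exposed. Then $\Psi'\ge\Psi-e$ if $\tau$ is false, and $\Psi'\ge\Psi-e-1$ if $\tau$ is true.

*Proof:* Since $c_i'=(t_i-\tau)c_i$,

$$M_p'(\theta)=\theta M_{p+1}(\theta)-\tau M_p(\theta). \tag{5}$$

For $\theta\ll\tau$ this gives $h'(\theta)=-h(\theta)$. For the other scales put

$$g(\theta)=h(\theta)\ \text{ if }\theta\gg\tau,\qquad g(\tau)=\Delta h(\tau).$$

Divide (5) by $\theta\,\Gamma(\theta)$. We find that $h'(\theta)$ is a positive multiple of the tail of $g(\theta)$, whenever that tail is nonzero.

Taking tails preserves a nonzero eventual value, and it preserves constancy. By (3), the tail of the profile of a fragile node is constant. This proves (a).

Say that a *loss* occurs at $\theta\in[\tau,t_n]$ if the tail of $g(\theta)$ has fewer sign changes than $g(\theta)$. This happens exactly when $g_0(\theta)\ne0$ and the next nonzero entry has the opposite sign. One sign change is then lost, and $d(\theta)=0$.

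Let $\lambda$ be the number of losses. Let $\nu$ be the number of scales in $(\tau,t_n]$ whose profile had no sign change and acquires one. Let $\chi=1$ if $\tau$ is false and occupied, and $\chi=0$ otherwise. When $\chi=1$, the profile $h(\tau)$ is nonzero and finitely supported. Lemma 2.1 therefore gives

$$\Psi'\ge\Psi+\chi-\lambda+\nu. \tag{6}$$

Let $\theta_1\ll\dots\ll\theta_\lambda$ be the loss scales. For $k\ge2$ we have $d(\theta_{k-1})=0$ and $V(h(\theta_k))>0$. By Lemma 4.1(b), the interval $(\theta_{k-1},\theta_k]$ contains a fragile node, and this node becomes exposed. If $\tau$ is unoccupied, the same argument applies to $(\tau,\theta_1]$. Hence

$$\lambda\le e+1,\qquad\text{and}\qquad \lambda\le e\ \text{ if $\tau$ is unoccupied}. \tag{7}$$

Now (6) and (7) give (b). ∎

**4) Progress at every iteration:** Call an iteration *quiet* if it selects no true index and changes the type of no active node.

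**Lemma 4.4.** Let $L\ge2$. A quiet iteration of mOLS starting with $|S|\le m-2$ increases $\Psi$ by at least one.

*Proof:* Insert the selected nodes in the order $\tau_1\ll\tau_2\ll\cdots$. By Lemma 4.3, no insertion changes a type or decreases $\Psi$. So it suffices to find one insertion that increases $\Psi$. Note also that no fragile node can lie above a node being inserted.

Suppose first that $d(t_n)>0$ just before some node $\tau$ is inserted. If a scale in $[\tau,t_n]$ had $d=0$, Lemma 4.1(b) would give a fragile node above $\tau$. So $d>0$ throughout $[\tau,t_n]$. Then $\chi=1$ and $\lambda=0$, and (6) shows that $\Psi$ increases.

We may therefore assume that $d(t_n)=0$ both before and after inserting $\tau_1$. In particular Lemma 4.2 applies. Let $t_a$ be the highest exposed node. It is not selected, since the iteration is quiet.

*Case 1: $\tau_1\ll t_a$.* We show that this case cannot occur. We have $d(t_a)=0$, and there is no fragile node above $t_a$. By Lemma 4.1(b), all active nodes above $t_a$ are hidden and have $d=0$. Since $t_a$ is exposed,

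$$\sum_{i\le a}c_it_i^p\sim c_at_a^p\qquad(p=0,1).$$

At a hidden node $t_i$ with $d(t_i)=0$ we have $c_i\ll\Gamma(t_i)\asymp\sum_{l\le i}c_l$. Induction upward gives $c_i\ll c_a$ for all active $i>a$.

The types are unchanged after inserting $\tau_1$, so the same argument gives $c_i'\ll c_a'$. This means $c_it_i\ll c_at_a$. Consequently $\mu_0\sim c_a$, $\mu_1\sim c_at_a$ and $s\sim t_a$. But (4), applied to $\tau_1$ and $t_a$, gives

$$2s\le\tau_1+t_a+o(t_1)\sim t_a,$$

a contradiction.

*Case 2: $\tau_1\gg t_a$.* Apply (4) to the second selected node $\tau_2$ and to $t_a$. It gives $2s\ge\tau_2+t_a-o(t_1)$, so $s>\tau_1$. Hence, on inserting $\tau_1$,

$$\mu_0'=\mu_0\,(s-\tau_1)\ \text{ has the sign of }\mu_0. \tag{8}$$

For this insertion $\chi=1$, and $\lambda\le1$ by (7). If $\lambda=0$, then $\Psi$ increases by (6).

Otherwise let $\theta\gtrsim\tau_1$ be the loss scale, so that $d(\theta)=0$. There is no exposed node above $\theta$, by the choice of $t_a$. There is no tied node above $\theta$, since the lowest one would be fragile. So all active nodes above $\theta$ are hidden. By Lemma 4.1(b) and (c), no profile above $\theta$ has a sign change, and $h_0(\theta)$ has the sign of $\mu_0$.

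Because of the loss, the first nonzero entry of $h'(\theta)$ has the sign opposite to $\mu_0$. By (8) and $d'(t_n)=0$, the first nonzero entry of $h'(t_n)$ has the sign of $\mu_0$. The active nodes above $\theta$ are still hidden. Lemma 4.1(c) then forces a sign change in some new profile in $(\theta,t_n]$. Thus $\nu\ge1$, and (6) gives $\Psi'\ge\Psi+1$. ∎

These lemmas yield the main result.

**Theorem 4.1.** Let $K\ge1$, $L\ge2$ and

$$m\ge(6L+1)K,$$

and let $\varphi$ be a nondegenerate curve in $\mathbb R^m$. There is $q_0>0$, depending only on $K$, $L$ and $\varphi$, with the following property. For every $n$ and all $q_0$-graded nodes, mOLS on the dictionary (2) recovers every $K$-sparse $x\in\mathbb R^n$ exactly from $y=\Phi x$ in at most $6K$ iterations, however ties are broken.

*Proof:* During the first $6K$ iterations we have $|S\cup T|\le m$. By Lemma 3.1, for $q\le q_1$ the residual vanishes exactly when $T\subseteq S$, and the estimate then equals $x$.

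If the theorem fails, there is thus a sequence of runs with $q\to0$, each having $T\not\subseteq S$ after $6K$ iterations. We apply the preceding analysis to it.

Each true node changes type at most twice and is selected at most once. So at most $3K$ iterations are not quiet.

Let $G$ be the number of quiet iterations. Over the whole run, at most $K$ tied nodes become exposed and at most $K$ true nodes are inserted. Lemmas 4.1(a), 4.3(b) and 4.4 give

$$K-1\ \ge\ \Psi_{\rm final}-\Psi_{\rm initial}\ \ge\ G-2K .$$

The run therefore has at most $3K+(3K-1)<6K$ iterations, a contradiction. ∎

The argument shows that $q_0$ is independent of $n$, but it does not give a numerical value.

**Remark** (the second selection is needed). For $m\ge2$, $n>m$ and small $q$, OLS with $L=1$ fails on (2) already for $K=2$.

Take $T=\{1,2\}$ and $x\neq0$ with $\sum_ix_i\prod_{l=3}^{m+1}(t_i-t_l)=0$. Suppose $S=\{3,\dots,k-1\}$ with $3\le k\le m+1$, and put $f(t)=\prod_{l=k}^{m+1}(1-t/t_l)$. Then $c_1f(t_1)+c_2f(t_2)=0$, so

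$$s=t_1-f(t_1)\,\frac{t_2-t_1}{f(t_2)-f(t_1)}\sim t_k .$$

In particular $d(t_n)=0$, and (4) forces the selection of $k$. Thus OLS selects $m-1$ false indices and stops after at most one more selection.

## V. SIGNAL RECOVERY USING mOLS ALGORITHM IN THE PRESENCE OF NOISE

Let $y=\Phi x+w$, where $x$ has exactly $K$ nonzero entries. As in [1], we use $\mathrm{snr}=\|\Phi x\|_2^2/\|w\|_2^2$ and the minimum-to-average ratio $\kappa=\sqrt K\min_{i\in T}|x_i|/\|x\|_2$.

**Theorem 5.1.** Let $\Phi$ be as in Theorem 4.1, and let $\kappa_0>0$. There is a finite $\mathrm{snr}_0$ with the following property. If $\kappa\ge\kappa_0$ and $\mathrm{snr}\ge\mathrm{snr}_0$, and mOLS is stopped at zero residual or after $6K$ iterations, then the $K$ entries of its estimate that are largest in magnitude are indexed by $T$.

*Proof:* We first show that $T\subseteq S$ for large snr. Otherwise there is a sequence of failures with $\|x\|_2=1$ and $w\to0$. Pass to a subsequence on which $T$ and all the selections are constant and $x$ converges. The limit has support $T$, because $\kappa\ge\kappa_0$.

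The selections are defined by non-strict inequalities between continuous functions of $y$. They are therefore valid selections for the noiseless limit. If the runs last $6K$ iterations, this contradicts Theorem 4.1. If they stop earlier, the limiting residual is zero, which forces $T\subseteq S$.

Once $T\subseteq S$, the estimation error is at most $\|\Phi_S^\dagger\|\,\|w\|_2$. There are finitely many sets $S$, so for large snr the error is less than half the smallest nonzero magnitude in $x$. ∎

The threshold depends on $\Phi$. No decoder with $m$ fixed can have a threshold independent of $n$, since $n$ unit vectors in $\mathbb R^m$ include two at distance $O(n^{-1/m})$.

## VI. THE EFFECT OF PRESELECTION

Once a column has been selected, its near copies have small correlation with every later residual. The least squares rule compensates by renormalizing them, while the correlation rule discards them. No choice of dictionary avoids this when $n$ is large.

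**Theorem 6.1.** Let $\Phi\in\mathbb R^{m\times n}$ have unit columns. If m²OLS with parameters $L\le N$ recovers every 2-sparse vector, with any number of iterations, then

$$n\le Nm+L(6m+1)^m. \tag{9}$$

*Proof:* Recovery implies that no two columns are parallel. Suppose that (9) fails.

Every finite set of nonzero vectors contains a basis of its span in which all its members have coefficients in $[-1,1]$. A basis of maximal volume has this property, by Cramer's rule. It is called a barycentric spanner [15].

Remove $N$ such bases $B_1,\dots,B_N$ in turn, each chosen for the columns then remaining. Let $D$ be the symmetric convex hull of the columns left at the end, and put $H(r)=\max_{v\in D}\langle v,r\rangle$. For every $r$ and $k$,

$$\max_{\phi\in B_k}|\langle\phi,r\rangle|\ge H(r)/m. \tag{10}$$

By the volume bound in the span of $D$, at most $(6m+1)^m$ translates of $D/(3m)$ cover $D$. One translate therefore contains a set $A$ of at least $L+1$ of the remaining columns. Any two of these differ by an element of $\frac{2}{3m}D$. Since $D$ lies in the unit ball, their inner products are positive.

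Fix $\phi_i\in A$, and let $\phi_j\in A$ minimize $\langle\phi_j,\phi_i\rangle$. Take $y=\phi_i-\epsilon\phi_j$ with $\epsilon>0$ small. Then $\phi_i$ has the strictly largest absolute correlation with $y$. Also, for every $\phi_l\in A$ with $l\ne j$,

$$\langle\phi_l,y\rangle>\langle\phi_j,\phi_i\rangle-\epsilon=\langle\phi_j,y\rangle>0 .$$

At the first iteration both criteria rank the columns by absolute correlation. So $i$ is selected and $j$ is not.

Every later nonzero residual is $r=-\epsilon P_S^\perp\phi_j$, and it is orthogonal to $\phi_i$. Hence

$$0<|\langle\phi_j,r\rangle|=|\langle\phi_j-\phi_i,r\rangle|\le\frac{2H(r)}{3m}.$$

By (10), at least $N$ columns have strictly larger absolute correlation. They lie outside $S$, because their correlations are nonzero. So $j$ is not preselected at any later iteration, and recovery fails. ∎

For fixed $L$, gOMP therefore needs $m$ of order at least $\ln n/\ln\ln n$ on every dictionary. The same is true of m²OLS whenever $N\le n/(2m)$. By contrast, Theorem 4.1 shows that mOLS with $L=2$ recovers all 2-sparse vectors from 26 measurements for every $n$.

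The analysis also indicates how to repair the preselection step. For the monomial curve, $y$ lists the initial moments $\mu_0,\dots,\mu_{m-1}$. Inserting a node $\tau$ replaces $\mu_p$ by $\mu_{p+1}-\tau\mu_p$. So $s$ can be computed without scanning the dictionary.

**Corollary 6.2.** Let $\varphi(t)=(1,t,\dots,t^{m-1})$. In Table I, preselect the $N$ unselected nodes nearest to $s=\mu_1/\mu_0$, or any $N$ unselected nodes if $\mu_0=0$. Then Theorem 4.1 holds for the resulting algorithm, for every $N\ge L\ge2$.

*Proof:* Only (4) needs checking. If $t$ is preselected, the proof of Lemma 4.2 applies unchanged. Otherwise $|\tau-s|\le|t-s|$, which is (4) with no error term. ∎

The preselected nodes can be located by a binary search for $s$.

## VII. CONCLUSION AND FUTURE WORK

On suitable correlated dictionaries, mOLS recovers all $K$-sparse vectors from $O(K)$ measurements, regardless of their length. Basis pursuit, gOMP and m²OLS with a short list cannot do so on any dictionary. The difference comes from the renormalization of projected columns, which lets mOLS select a true atom after a near copy has been selected.

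Two questions remain open. We do not know whether some other dictionary gives the same guarantee for OLS with $L=1$. We also do not know whether $O(K)$ measurements suffice for mOLS on a dictionary whose restricted condition number is polynomial in $n$.

## APPENDIX A: PROOF OF LEMMAS

### A. Lemma 2.1

Assume $h\ne0$. Choose $p_0<\dots<p_v$, with $v=V(h)$, at which $h$ is nonzero and alternates in sign. The sums of $\Delta h$ over the blocks $[0,p_0],(p_0,p_1],\dots,(p_{v-1},p_v]$ have the signs of $h_{p_0},\dots,h_{p_v}$. Each block contains an entry with the sign of its sum. If $h$ is finitely supported, the further block $(p_v,\infty)$ has sum $-h_{p_v}$. ∎

### B. Lemma 2.2

Positivity of $\Gamma$ follows from invertibility of the Vandermonde matrix. The sequence $M_p$ satisfies the recurrence with characteristic polynomial $\prod_i(z-u_i)$. The absolute values of its nonleading coefficients sum to at most $2^Ku$. So $|M_p|\le2^Ku\max_{l<p}|M_l|$ for $p\ge K$, and induction completes the proof. ∎

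### C. Lemma 3.1

Fix a circle $|z|=\rho$ inside the disc of convergence of $\varphi$, and let $q\le\rho/2$. The divided difference of $\varphi$ on a set $U$ of $k+1\le m$ nodes is

$$\frac1{2\pi \mathrm i}\oint\frac{\varphi(z)}{\pi_U(z)}\,dz=a_k+O(q).$$

The divided differences on the initial segments of $S$ have the same span as the columns indexed by $S$. This proves independence for small $q$. It also shows that $P_S^\perp$ is within $O(q)$ of the projector orthogonal to $a_0,\dots,a_{|S|-1}$.

By Newton's interpolation formula, $\varphi(t)$ differs from a combination of the selected columns by

$$\frac{\pi_S(t)}{2\pi\mathrm i}\oint\frac{\varphi(z)\,dz}{\pi_S(z)(z-t)} .$$

Expanding in $t$ gives the stated representation, with

$$b_p=P_S^\perp\,\frac1{2\pi\mathrm i}\oint\frac{\varphi(z)\,dz}{\pi_S(z)\,z^{p+1}} .$$

This formula gives the bound on $\|b_p\|_2$. Up to $O(q)$, the vectors $b_0$ and $b_1$ are the components of $a_{|S|}$ and $a_{|S|+1}$ orthogonal to $a_0,\dots,a_{|S|-1}$. These components are independent, since $|S|+1\le m-1$. ∎

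### D. Lemma 4.1

Call an occupied scale *critical* if it is an active node or its profile has at least two nonzero entries. A critical scale that is not an active node equals $|\sigma_{p'}/\sigma_p|^{1/(p'-p)}$ for some $p<p'<K$, where $\sigma_p=\sum c_it_i^p$ is summed over an initial segment of the active nodes. So there are finitely many critical scales.

We first prove the following claim.

(∗) *Let $\theta\ll\theta'$ be occupied, with no critical scale strictly between them. Then the last nonzero entry of $h^-(\theta')$ has the position and the sign of the first nonzero entry of $h(\theta)$.*

Both sequences come from the same moments $\sigma_p=\sum_{t_i\lesssim\theta}c_it_i^p$. Put $d=d(\theta)$. For $p>d$ we have $\sigma_p/\theta^p\lesssim\sigma_d/\theta^d$, so the term $p$ is negligible beside the term $d$ at every larger scale. The last nonzero position $l$ of $h^-(\theta')$ is therefore at most $d$.

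Suppose $l<d$, and set

$$\rho=\min_{p<d,\ \sigma_p\ne0}|\sigma_d/\sigma_p|^{1/(d-p)} .$$

Since $h_p(\theta)=0$ for $p<d$, we have $\rho\gg\theta$. Since $h^-_d(\theta')=0$ and $h^-_l(\theta')\ne0$, we have $\rho\ll\theta'$. At $\rho$, the term $d$ and a minimizing term $p$ both have maximal magnitude. So $\rho$ is critical, a contradiction. Hence $l=d$, and both entries have the sign of $\sigma_d$. This proves (∗).

(a) Only critical scales contribute to $\Psi$. List them as $\theta_1\ll\theta_2\ll\cdots$. The first is the lowest active node, where $d=0$ and there is no sign change. For $k\ge2$, (∗) and (3) show that $h(\theta_k)$ is constant from position $d(\theta_{k-1})+1$ on. The constant is zero unless $\theta_k$ is an active node. Therefore

$$V(h(\theta_k))\le d(\theta_{k-1})-d(\theta_k)+\begin{cases}1&\text{if $\theta_k$ is an active node,}\\0&\text{otherwise.}\end{cases}$$

The sum telescopes to at most $K-1$.

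(b) If $\theta$ is unoccupied, start instead from the lowest active node. Move upward through the critical scales. As long as $d=0$, (∗) shows that the lower profile at each following scale, up to and including the next critical one, is supported at position $0$. If that scale is a tied node, the node is fragile. Otherwise the profile is either constant or supported at position $0$. It then has $d=0$ and no sign change, and the argument continues.

(c) At every scale in $(\theta,\theta']$ the profile is a positive multiple of the lower profile, and its first and last nonzero entries have the same sign. Apply (∗) successively. ∎

### E. Lemma 4.2

Since $d(t_n)=0$, we have $\Gamma(t_n)\asymp\mu_0$. Lemma 2.2 gives $|\mu_p|\le2^{Kp}\,\Gamma(t_n)\,t_n^p$ for all $p$. So $s=O(t_n)$, and by Lemma 3.1,

$$r/\mu_0=b_0+s\,b_1+O(t_n^2).$$

Let $Q$ project orthogonally to $r$. For $j\notin S$ the vector $P_S^\perp\phi_j$ is a nonzero multiple of $\psi(t_j)$. Hence

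$$\|P^\perp_{S\cup\{j\}}y\|_2^2=\|r\|_2^2\,F(t_j),\qquad F(t)=\frac{\|Q\psi(t)\|_2^2}{\|\psi(t)\|_2^2}.$$

Uniformly for $0\le t\le t_n$,

$$Q\psi(t)=(t-s)\,Qb_1+O(t_n^2),\qquad Q\psi'(t)=Qb_1+O(t_n),\qquad \psi(t)=b_0+O(t_n).$$

Differentiating $F$ gives

$$F'(t)=2\beta\,(t-s)+O(t_n^2),\qquad \beta=\|Qb_1\|_2^2/\|b_0\|_2^2\asymp1 .$$

Integrating from $t$ to $\tau$,

$$F(\tau)-F(t)=\beta\,(\tau-t)\big(\tau+t-2s+O(t_n^2)\big).$$

The selection rule gives $F(\tau)\le F(t)$, and $t_n^2=o(t_1)$ by (1). This proves (4). ∎
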